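# Searching the Leader: A Short Optimality Proof for Equally Likely Rivals, and a Counterexample for General Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $n$ Wiener processes has a known drift, and the processes are observed one at a time until a posterior probability reaches $1-\varepsilon$. Klimko and Yackel stated that, for any prior, it is optimal within their class $\mathcal D_{\delta\gamma}$ of strategies to search the most probable process. We show that this is false: for each $n\ge3$ and $\varepsilon<1/2$ there is a prior for which it fails for all small $\delta,\gamma$. When the $n-1$ smallest prior probabilities are equal and switching is unrestricted, the rule is optimal, as Simchi, Kochman and Sabag recently showed. We give a short proof of this from one explicit identity. For the same priors, the identity shows that a version of the rule in $\mathcal D_{\delta\gamma}$ is within $O(\gamma)$ of optimal.

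**Introduction.** This note concerns the search problem of Posner and Rumsey [4] and Zigangirov [7], who proposed always observing the process most likely to be the one with drift. Klimko and Yackel [3, Theorem 3.2] stated that this rule is optimal, for every prior, among strategies that do not switch too quickly. Ernst, Rogers and Zhou [2] found an error in that proof and gave numerical examples in which, with unrestricted switching, the rule is beaten. Simchi, Kochman and Sabag [6] have since proved it optimal for the uniform prior, with extensions to priors having one leader and equally likely rivals.

Our aim is a simpler proof. The theorem of [3] cannot be proved at full strength, because it is false in the class of strategies for which it is stated. We prove this, and give a short proof of the corrected statement.

The problem is as follows. The Wiener processes $y_1,\dots,y_n$, $n\ge2$, have independent noises of variance $\sigma^2t$. The one with unknown index $\theta$ has drift $\mu t$, $\mu\ne0$, and the others have none. The prior probabilities of $\theta$ lie in $(0,1-\varepsilon)$, where $\varepsilon>0$. One process is searched at a time, and the *search time* $T$ is the first time a posterior probability $p_i(t)$ reaches $1-\varepsilon$. A process of largest posterior probability is a *leader*, and the others are its *rivals*.

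A strategy in $\mathcal D_{\delta\gamma}$ proceeds in stages. Each stage searches one process until its posterior probability has risen by a chosen $\alpha\ge\delta$ or fallen by a chosen $\beta\ge\gamma$. The assertion of [3] is that $E(T)$ is minimized by giving every stage to a leader.

We prove three results.

- If the rivals are equally likely at the start, always searching a leader is optimal among all strategies. For $n\ge3$, every optimal strategy does so (Theorem 3.1).
- For any prior, the loss from this rule, or from its stagewise version with $\beta=\gamma<1/(2n)$, has an explicit bound (Theorem 3.2).
- For $n\ge3$, $\varepsilon<1/2$, a suitable prior and all small $\delta,\gamma$, a single stage spent on the second most likely process beats every strategy recommended in [3] (Theorem 3.3).

The proof in [6] expresses the expected time of the rule as a function of the geometric mean of the posterior probabilities. It then studies the level sets of that mean and bounds the time any strategy needs to reach a level. We use instead an explicit sum over pairs of processes, which needs neither the change of variable nor the level sets. The comparison of strategies reduces to the inequality $(p_j-p_i)^+\ge0$, and one identity gives the lower bound, its attainment and the case of equality. The general method, Itô's formula followed by convexity, is standard.

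**2. Preliminaries.** We rescale so that $\mu=\sigma=1$; times in the original units are obtained by multiplying by $\sigma^2/\mu^2$. A *strategy* is a process $I(t)\in\{1,\dots,n\}$, progressively measurable in the observer's filtration. This filtration contains the record $Y(t)=\int_0^t dy_{I(s)}(s)$, and possibly randomization that carries no further information about $\theta$. Bayes' formula gives

$$p_i(t)=\frac{e^{X_i(t)}}{\sum_j e^{X_j(t)}},\qquad X_i(t)=\log p_i(0)+\int_0^t 1_{\{I=i\}}\,(dY-\tfrac12\,ds).\tag{2.1}$$

The innovation $W(t)=Y(t)-\int_0^tp_I\,ds$ is a Wiener process, and Itô's formula applied to (2.1) gives the usual filtering equation

$$dp_i=p_i\,(1_{\{I=i\}}-p_I)\,dW.\tag{2.2}$$

We write $p_{(1)}\ge\dots\ge p_{(n)}$ for the ordered coordinates of $p$, and put $\rho(p)=p_{(2)}/p_{(n)}$. Thus $\rho=1$ means that the rivals are equally likely. This includes the uniform prior, and every prior when $n=2$.

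A strategy *follows the leader* if, with probability one, $I(t)$ is a leader for almost all $t<T$. Such a strategy exists for every prior as a weak solution; see [2, Theorem 1] and [1, Section 4.1]. None of our proofs depends on that construction.

In $\mathcal D_{\delta\gamma}$, a stage that searches $i$ must also satisfy $p_i+\alpha\le1-\varepsilon$ and $p_i-\beta>0$ at its start. Since $p(t)$ is continuous, only finitely many stages occur in a bounded time.

**Definition 2.1.** Let $c=1/(n-1)$. For $x\ge y>0$ put

$$u(x,y)=u(y,x)=2(cx-y)\log\frac xy+2(1-c)(x-y),$$

and let

$$G(p)=\sum_{i<j}u(p_i,p_j).$$

For $1/n\le x<1$, the value of $G$ at $(x,c(1-x),\dots,c(1-x))$ is

$$g(x)=2(2x-1)\log\frac{(n-1)x}{1-x}+\frac{2(n-2)(nx-1)}{n-1}.$$

The number $g(1-\varepsilon)$ is the expected time computed in [4] and [7] for the uniform prior. For $n=2$, $G$ is twice the function $R$ of [3].

**Lemma 2.1.** Let $h(x,y)=c\max(x,y)+\min(x,y)$. On $(0,\infty)^n$ the function $G$ is nonnegative, convex and $C^2$, and for $v\in\mathbb R^n$,

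$$\tfrac12\sum_{i,j}\partial_i\partial_jG(p)\,p_iv_i\,p_jv_j=\sum_{i<j}h(p_i,p_j)(v_i-v_j)^2.\tag{2.3}$$

The function $g$ is convex and nondecreasing. For every positive probability vector $p$,

$$G(p)\ge g(p_{(1)}),\quad\text{with equality if }\rho(p)=1.\tag{2.4}$$

*Proof.* For $x\ge y$,

$$u_x=2\Big(c\log\frac xy+1-\frac yx\Big),\qquad u_y=2\Big(c-\frac{cx}y-\log\frac xy\Big).$$

Hence $u$ and its gradient vanish on the diagonal, and on both sides of it

$$x^2u_{xx}=y^2u_{yy}=-xy\,u_{xy}=2h(x,y).$$

So $u$ is $C^2$, convex and nonnegative, and (2.3) follows by summing over pairs.

Since $G$ is convex and symmetric, averaging $p$ over the permutations of the rivals cannot increase $G$. This is (2.4). Finally, $g$ is the restriction of $G$ to a segment, so it is convex. It is nondecreasing because its minimum is $g(1/n)=0$. ∎

The following identity holds for every prior and every strategy.

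**Theorem 2.1.** If $\tau$ is a stopping time with $E(\tau)<\infty$, then

$$E(\tau)=E\,G(p(\tau))-G(p(0))+(1-c)\,E\int_0^\tau\sum_j(p_j-p_I)^+\,dt.\tag{2.5}$$

*Proof.* We have $h(x,y)=cx+y-(1-c)(y-x)^+$ and $(n-1)c=1$. Therefore

$$\sum_{j\ne i}h(p_i,p_j)=1-(1-c)\sum_j(p_j-p_i)^+.\tag{2.6}$$

By (2.2) and Itô's formula, the drift of $G(p(t))$ is (2.3) with $v_i=1_{\{I=i\}}-p_I$. Only the pairs containing $I$ contribute, so the drift is (2.6) with $i=I$.

This proves (2.5) along a localizing sequence. To pass to the limit, note that $0\le u(p_i,p_j)\le2+2|X_i-X_j|$. Each $X_i$ has bounded drift and diffusion coefficients, so $\sup_{t\le\tau}|X_i(t)|$ is integrable by Doob's inequality. Dominated convergence now applies. ∎

**3. Main Results.** We first check that following the leader never spreads the rivals apart. In particular, equal rivals stay equal, a familiar property of the rule [2], [6].

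**Lemma 3.1.** If $I$ follows the leader, then $\rho(p(t))$ is nonincreasing up to time $T$.

*Proof.* We may take $n\ge3$. For $i\ne j$, Tanaka's formula [5, Chapter VI] gives

$$d(X_i\wedge X_j)=1_{\{X_i\le X_j\}}\,dX_i+1_{\{X_i>X_j\}}\,dX_j-d\Lambda,$$

with $\Lambda$ nondecreasing. The first two terms vanish. Indeed, a process strictly behind another is not searched, and by the occupation time formula the times with $X_i=X_j$ and $I=i$ form a null set. So $X_i\wedge X_j$ is nonincreasing.

On an interval where $X_i\wedge X_j>X_k$, process $k$ is not searched and $X_k$ is constant. Hence $(X_i\wedge X_j-X_k)^+$ is nonincreasing. Its maximum over distinct $i,j,k$ is $\log\rho$. ∎

A *procedure* consists of a strategy, a finite stopping time $\tau$, and a selection made at time $\tau$ that is correct with probability at least $1-\varepsilon$. Stopping at $T$, when $T$ is finite, and selecting a leader is one example. Put

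$$M=g(1-\varepsilon)-G(p(0)).$$

**Theorem 3.1.** Every procedure has $E(\tau)\ge M$. If $\rho(p(0))=1$, then every strategy that follows the leader has $E(T)=M$ and is therefore optimal. If in addition $n\ge3$, every optimal procedure searches a leader at almost all times before it stops.

*Proof.* We may assume $E(\tau)<\infty$. The probability of correct selection is at most $E\,p_{(1)}(\tau)$, so (2.4) and Jensen's inequality give

$$E\,G(p(\tau))\ge g\big(E\,p_{(1)}(\tau)\big)\ge g(1-\varepsilon).$$

By (2.5), $E(\tau)\ge M$. If $n\ge3$ then $c<1$, and equality forces the integral in (2.5) to vanish. This means that $I$ is a leader at almost all times.

Now let $\rho(p(0))=1$ and let $I$ follow the leader. By Lemma 3.1 and (2.4), $G(p(t))=g(p_{(1)}(t))\le g(1-\varepsilon)$ up to time $T$. The integral in (2.5) is zero, so $E(T\wedge t)\le M$ for every $t$. Hence $E(T)=M$. ∎

This completes the optimality proof. The same identity handles unequal rivals and restricted switching.

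A *$\gamma$-leader strategy* proceeds in stages, finitely many in any bounded time. Each stage searches a process that is a leader at its start and has $\beta=\gamma$, while the choice of $\alpha$ is free. The choice $\alpha=1-\varepsilon-p_i$ gives the perturbed strategy of [4].

**Theorem 3.2.** Let the prior be arbitrary, and put $\rho_0=\rho(p(0))$. A strategy that follows the leader satisfies

$$M\le E(T)\le M+\tfrac n2(\rho_0-1)^2.\tag{3.1}$$

For $0<\gamma<1/(2n)$, a $\gamma$-leader strategy satisfies

$$M\le E(T)\le\frac{M+\frac n2(\rho_\gamma-1)^2}{1-2(n-2)\gamma},\qquad \rho_\gamma=\max\Big(\rho_0,\frac{1+n\gamma}{1-n\gamma}\Big).\tag{3.2}$$

The class $\mathcal D_{\delta\gamma}$ contains such a strategy whenever $\delta\le1-\varepsilon-\max(p_{(1)}(0),\frac12+\gamma)$.

In particular, if $\rho_0=1$, these strategies are within $O(\gamma)$ of the best possible expected time as $\gamma\to0$.

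*Proof.* We first complement (2.4) by showing that

$$G(p)\le g(p_{(1)})+\tfrac n2(\rho(p)-1)^2.\tag{3.3}$$

Let $\bar p$ be $p$ with the rivals replaced by their mean $\bar y$. Put $p^s=\bar p+s(p-\bar p)$ and $\psi(s)=G(p^s)$ for $0\le s\le1$. By symmetry, $\psi'(0)=0$. The numbers $v_i=(p_i-\bar p_i)/p_i^s$ all lie in the interval

$$\Big[\frac{p_{(n)}-\bar y}{p_{(n)}},\ \frac{p_{(2)}-\bar y}{p_{(n)}}\Big],$$

which has length $\rho(p)-1$. By (2.6), $2\sum_{i<j}h(p_i^s,p_j^s)\le n$. So (2.3) gives $\psi''\le n(\rho(p)-1)^2$, which proves (3.3).

The upper bound in (3.1) follows from (3.3), Lemma 3.1 and (2.5) at $T\wedge t$. The lower bounds in (3.1) and (3.2) come from Theorem 3.1.

Next consider a stage of a $\gamma$-leader strategy that starts with leader $i$ at probability $x\ge1/n$. During the stage the ratios among the other coordinates are fixed, so

$$p_i\ge x-\gamma,\qquad p_j\le\min(x,1-x)+\gamma\quad(j\ne i).\tag{3.4}$$

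Hence $p_j-p_i\le2\gamma$ and $p_j/p_i\le(x+\gamma)/(x-\gamma)\le\rho_\gamma$.

Suppose $\rho\le\rho_\gamma$ at the start of the stage. Then throughout the stage $p_j/p_k\le\rho_\gamma$ for all $j\ne i$ and all $k$. At least one of the two largest coordinates has an index other than $i$, so $\rho\le\rho_\gamma$ throughout. By induction this holds up to $T$. Now (2.5) and (3.3) give

$$E(T\wedge t)\le M+\tfrac n2(\rho_\gamma-1)^2+2(n-2)\gamma\,E(T\wedge t),$$

and (3.2) follows.

Finally, take $\alpha=1-\varepsilon-x$ at each stage. Every stage except the last then ends with $p_i=x-\gamma$. By (3.4) and induction, every stage starts with $x\le\max(p_{(1)}(0),\frac12+\gamma)$. Thus $\alpha\ge\delta$ under the stated condition, and $x-\gamma>0$. ∎

We now show that the theorem of [3] fails for general priors. That the second most likely process can be the better one to search is known from [2] and, for a Bayes risk with three processes, from [6]. The argument below needs no numerical computation and stays inside $\mathcal D_{\delta\gamma}$.

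**Theorem 3.3.** Let $n\ge3$ and $0<\varepsilon<1/2$. There are a prior with $p_1>p_2>p_3=\dots=p_n>0$ and a number $\Delta>0$ such that:

(i) the strategy $I\equiv2$ belongs to $\mathcal D_{\delta\gamma}$ for all sufficiently small $\delta,\gamma$;

(ii) every strategy that searches process 1 until $p_1=p_2$ or the search ends has expected search time at least $\Delta$ greater than that of $I\equiv2$.

*Remark.* While process 1 is searched, it remains the only leader until $p_1=p_2$. So (ii) covers every strategy in $\mathcal D_{\delta\gamma}$ that gives each stage to a leader, whatever its choices of $\alpha$ and $\beta$. It also covers every strategy that follows the leader.

*Proof.* Put

$$a=\log\frac{1-\varepsilon}{\varepsilon},\qquad z=\log\frac{p_1}{p_2},\qquad r=p_3+\dots+p_n.$$

We take $z(0)=a-\xi$ and $r(0)=\eta$, where $\xi\in(0,a)$ is fixed and $\eta\to0$.

Let $P'$ and $E'$ denote conditioning on $\theta\ge3$, a change of measure also used in [1]. Under $P'$, $z$ moves as a Wiener process with drift $-\frac12$ while $I=1$ and with drift $+\frac12$ while $I=2$. Otherwise it is constant. We shall see that, to first order in $\eta$, the comparison is decided by $E'(T)$. We may assume $E(T)<\infty$.

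Let $F(p)=2(p_1-p_2)z$, which is $u(p_1,p_2)$ with $c$ replaced by 1. As in the proof of Theorem 2.1, its drift is $(1-r)1_{\{I\le2\}}$. Also $E\int_0^Tr\,dt=\eta E'(T)$. Therefore

$$E(T)\ge E\,F(p(T))-F(p(0))+\eta E'(T),\tag{3.5}$$

with equality for $I\equiv2$.

If $p_1$ or $p_2$ equals $1-\varepsilon$, then

$$F(p)=b(r):=2(1-2\varepsilon+r)\log\frac{1-\varepsilon}{\varepsilon-r}.$$

On $[0,\varepsilon)$ the function $b$ is a product of positive, increasing, convex functions, so it has these properties too. Let $\ell$ be its tangent line at $0$, and put $K=\ell(\eta)-F(p(0))$. Since $r$ is a bounded martingale, $E\,\ell(r(T))=\ell(\eta)$.

*The strategy $I\equiv2$.* Here $\lambda=r/p_1$ is constant and is $O(\eta)$. For small $\eta$, the search ends when $p_2$ rises to $1-\varepsilon$ or falls to $\varepsilon-(1-\varepsilon)\lambda>0$. This is a single admissible stage for small $\delta,\gamma$, which proves (i).

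In terms of $z$, the time $T$ is the exit time from an interval whose endpoints tend to $\pm a$. Optional stopping for the $P'$-martingales $e^{-z}$ and $z-t/2$ gives

$$E'(T)\to A:=2\xi-4a\,\frac{e^\xi-1}{e^{2a}-1}.$$

Moreover $r(T)\le\lambda$, so $F(p(T))=\ell(r(T))+O(\eta^2)$. Equality in (3.5) yields

$$E(T)=K+\eta\,(A+o(1)).\tag{3.6}$$

*The strategies in (ii).* Let $N$ be the event that the search ends with $p_j=1-\varepsilon$ for some $j\ge3$, and let $m=P'(N)$. On $N$ we have $r(T)>\frac12$, so $P(N)\le2E[r(T);N]=2\eta m$. Since $F\ge0$ and $b\ge\ell$, we also have $F(p(T))\ge\ell(r(T))-\ell(1)1_N$. Thus (3.5) gives

$$E(T)\ge K+\eta\,\big(E'(T)-2\ell(1)\,m\big).\tag{3.7}$$

Let $T_1$ and $T_2$ be the exit times of $z$ from $(0,a)$ and $(-a,a)$. Before $T_1$, process 1 is the leader and $p_1<1-\varepsilon$. So $T_1\le T$, and process 1 is searched until $T_1$. Optional stopping for $e^z$ and $z+t/2$ gives

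$$\pi:=P'(z(T_1)=0)=\frac{1-e^{-\xi}}{1-e^{-a}},\qquad E'(T_1)=2(a\pi-\xi).$$

The nonnegative $C^2$ function $k(z)=2(|z|-1+e^{-|z|})$ satisfies $\frac12k''+\frac12|k'|=1$. Hence $k(z(t))$ has $P'$-drift at most 1 under any strategy. Outside $N$ we have $|z(T)|\ge a$, and so $T_2\le T$. Therefore

$$E'(T-T_1)\ge E'\big[k(z(T\wedge T_2))-k(z(T_1))\big]\ge k(a)(\pi-m).$$

Adding $E'(T_1)$, we obtain

$$E'(T)\ge B-k(a)\,m,\qquad B:=4a\,\frac{1-e^{-\xi}}{1-e^{-a}}-2\xi-2(1-e^{-\xi}).\tag{3.8}$$

It remains to bound $m$. By (2.2), the diffusion coefficient of $r$ is at most $r$ in absolute value. Gronwall's inequality then gives $E[r(T\wedge s)^2]\le\eta^2e^s$. Consequently

$$m\le P'(T>s)+\frac1\eta E[r(T);N,\,T\le s]\le\frac{E'(T)}s+2\eta e^s.$$

Taking $s=\frac12\log(1/\eta)$, we get $m\le\omega\,(1+E'(T))$, where $\omega$ depends only on $\eta$ and tends to zero. By (3.8), $1+E'(T)\ge(1+B)/(1+k(a)\omega)$. For small $\eta$, (3.7) now gives

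$$\frac{E(T)-K}{\eta}\ge\frac{(1-2\ell(1)\omega)(1+B)}{1+k(a)\omega}-1=B-o(1),\tag{3.9}$$

uniformly over the strategies in (ii).

*Comparison.* As a function of $\xi$, the difference $B-A$ vanishes at $0$. Its derivative there is

$$\frac{4a}{1-e^{-a}}+\frac{4a}{e^{2a}-1}-6=2a\coth\frac a2+2a\coth a-6.$$

This is positive, because $x\coth x>1$ for $x>0$. Fix $\xi$ with $B>A$. By (3.6) and (3.9), assertion (ii) holds for small $\eta$ with $\Delta=\eta(B-A)/2$. ∎

**4. Remarks and Extensions.** The proof of Theorem 3.2 in [3] treats the law of the posterior vector at an exit time of its leading coordinate as independent of the strategy. For $n\ge3$ it is not, because searching a rival changes the ratios among the rivals. In (2.5) this dependence appears in the term $E\,G(p(T))$.

That term is the only obstruction. If the search is stopped instead when $G$ first reaches a given level above $G(p(0))$, then (2.5) shows that following the leader until that time minimizes the expected time for every prior.

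Two questions are not settled here. We do not determine all priors for which following the leader minimizes $E(T)$. Nor do we identify the exact optimum in $\mathcal D_{\delta\gamma}$ for fixed $\delta,\gamma$ and $n\ge3$; even for the uniform prior, Theorem 3.2 locates it only to within $O(\gamma)$. The further results of [6], on linear measurements and other losses, are also outside the scope of this note.
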